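# Functional Data Analysis with Sample Paths of Unknown Roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance smoothing can accommodate nowhere differentiable curves if the smoother is confined to one side of the diagonal. This recovers the smooth-case rate for roughness of Brownian type. For fractional roughness, the available guarantees deteriorate with the Hurst exponent. We show that the deterioration can be avoided. We introduce a "local signomial estimator" and prove that it attains the smooth-case uniform rate for covariances built smoothly from power and logarithmic singularities. The exponents may be unknown and may vary with time, so multifractional and Matérn processes are covered. The estimator adapts to unknown smoothness, applies to noisy random designs from sparse to dense, and incurs no logarithmic loss under dense observation. Matching lower bounds identify its rate as minimax for every sampling frequency. A further lower bound shows that smoothness away from the diagonal is not, by itself, enough.

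## 1. Introduction

Most procedures in Functional Data Analysis (FDA) start from an estimate of the covariance function. When the curves are recorded with noise at scattered times, the standard estimate pools products of measurements and smooths them (Yao, Müller and Wang [15]; Li and Hsing [10]). The classical theory assumes a covariance that is twice differentiable on the unit square, which rules out Brownian motion.

Mohammadi and Panaretos [13] observed that differentiability on the triangle below the diagonal suffices. Their reflected triangle estimator retains the classical uniform rate, and so covers many diffusions. Their condition, however, admits only one kind of roughness. If the second moment function is twice differentiable on the closed triangle, then
$$\mathbb E\{X(s)-X(t)\}^2=v(t)|s-t|+O(|s-t|^2)$$
for some function $v$. Among fractional Brownian motions, only the one with Hurst exponent $H=1/2$ qualifies.

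We show that the same rate is attainable under fractional roughness of any order, even when that order is unknown and changes over time. Under the moment condition of [13], our main theorem replaces their smoothness condition by a much weaker one. It also exploits higher smoothness without knowing it, and removes the logarithm from the dense-design rate in expectation. The resulting rate is minimax optimal.

To our knowledge, no earlier nonparametric result in this sampling model gives uniform rates, up to and including the diagonal, that are free of the Hurst exponent. Several ingredients have precedents. Adding singular functions to a polynomial basis is classical in numerical analysis [5]. Goldenshluger and Nemirovski [7] denoise signals that are locally close to exponential polynomials with unknown exponents. Our key inequality is related to the Remez inequalities for Müntz polynomials [3], and its proof borrows the division and differentiation argument used to count zeros of sparse polynomials [11]. The bandwidth rule is of the type introduced by Goldenshluger and Lepski [6].

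## 2. Problem and Background

Let $X_1,\dots,X_n$ be independent copies of a jointly measurable process $X$ on $[0,1]$. Write $\mu$ for its mean, $G(s,t)=\mathbb E\{X(s)X(t)\}$ for its second moment function, and $C=G-\mu\otimes\mu$ for its covariance. We observe $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r. \tag{2.1}$$
The times $T_{ij}$ are i.i.d., the errors $U_{ij}$ are i.i.d. and centred, and curves, times and errors are mutually independent. The number $r=r_n\ge2$ is arbitrary. By symmetry it is enough to estimate $G$ on
$$\triangle=\{z=(s,t):0\le t\le s\le1\}.$$

We write $\|g\|_E=\sup_E|g|$. For $\beta>0$ and $p=\lceil\beta\rceil-1$, the Hölder norm $\|g\|_{(\beta)}$ on $\triangle$ is the largest of the supremum norms of the derivatives of order at most $p$ and the $(\beta-p)$-Hölder constants of those of order $p$.

For $G$ with bounded second derivatives on $\triangle$ and bandwidth $h$, Theorem 1 of [13] gives the almost sure uniform rate
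$$h^2+\left\{\frac{\log n}{n}\left(1+\frac1{rh}+\frac1{r^2h^2}\right)\right\}^{1/2}. \tag{2.2}$$
The closest related results are the following.

- Berger and Holzmann [2] find the minimax uniform rate when $\|G\|_{(\beta)}$ is bounded and the curves share a deterministic grid. Their dense-design rate has no logarithm. For fractional Brownian motion with $H\neq1/2$, their condition requires $\beta\le2H$.
- Yan and Yao [16] find the minimax Hilbert–Schmidt rate $n^{-1/2}+(nr^2)^{-\beta/(2\beta+2)}$ under random design. Here $\beta$ is the order of sieve approximation on the whole square, which for the usual sieves is again limited by the diagonal singularity.
- Golovkine, Klutchnikoff and Patilea [8] adapt to an unknown local Hurst exponent $H$. Their pointwise rate is $(nr^2)^{-H/(2H+2)}+(nr)^{-H/(2H+1)}+n^{-1/2}$.

In each case the rate worsens as the paths become rougher. Lin and Wang [12] can accommodate rough correlations such as the Matérn family, but require the entire correlation function to follow a parametric model.

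## 3. Methodology and Theory

### 3.1 Motivation

The covariance of multifractional Brownian motion with Hurst function $H(\cdot)$ is a smooth multiple of
$$s^{\gamma}+t^{\gamma}-(s-t)^{\gamma},\qquad \gamma=H(s)+H(t);$$
see [1]. Polynomials approximate it poorly near the diagonal and near the edge $t=0$. Yet it is assembled smoothly from powers of a few affine functions. Let
$$\mathcal L=\{s-t,\ t,\ 1-s,\ s,\ 1-t,\ s+t\},$$
and fix an integer $K\ge2$. We consider functions of the form
$$G(z)=F\big(z,\sigma_1(z),\dots,\sigma_K(z)\big),\qquad \sigma_k(z)=\ell_k(z)^{\gamma_k(z)}\{\log\ell_k(z)\}^{m_k}, \tag{3.1}$$
where $\ell_k\in\mathcal L$, $m_k\in\{0,\dots,K\}$, and $\sigma_k=0$ wherever $\ell_k=0$. The smooth functions $F$ and $\gamma_k>0$ are otherwise unrestricted.

The natural local models for (3.1) are *signomials*, that is, polynomials with real exponents. Let $\mathcal S_D$ be the set of functions
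$$g=\sum_{k=1}^{D}c_k\prod_{\ell\in\mathcal L}\ell^{\,a_{k\ell}},\qquad c_k\in\mathbb R,\quad a_{k\ell}\in\{0\}\cup[1/K,D],$$
with $\ell^0\equiv1$. Let $\mathcal S_{D,n}$ be the subset whose exponents are multiples of $1/n$.

The obstacle is identifiability. Different exponents give nearly collinear functions, so neither exponents nor coefficients can be estimated stably. We show that the fitted *function* is nevertheless stable. On any cell, a signomial is controlled by a bounded number of its local averages, with a constant that does not depend on the cell, the exponents or the coefficients (Lemma 2).

### 3.2 The Local Signomial Estimator

The construction uses $K$, the bound $M$ in conditions C(0)–C(1) below, and three sufficiently large constants: an integer $D$, a power of two $R\ge8$, and a number $A$. Their choice is described in Section 5.2.

Write $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$, and set
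$$n_h=n\min(1,rh)^2,\qquad \delta_h=\left\{\frac{\log n}{n}\left(\frac1{rh}+\frac1{r^2h^2}\right)\right\}^{1/2},$$
$$\tau_h=\begin{cases}(n_h/\log n)^{1/2},& rh\le1,\\ n^{1/2}/\log^2n,& rh>1.\end{cases}$$
Let $\mathcal H$ be the set of dyadic bandwidths $h=2^{-j}\in[n^{-K},1]$ with $n_h\ge\log^2n$. For $h\in\mathcal H$, the grid of mesh $h$ cuts $\triangle$ into closed squares and half-squares, which we call *cells*.

**Local averages.** Let $q=I\times J\subset\triangle$ be a half-open dyadic square of side $h/R$. The intervals $I$ and $J$ are then disjoint. Call curve $i$ *active* on $q$ if it has an observation time in each of them, and let $N_q$ be the number of active curves.

For an active curve, let $\bar Y_{iI}$ and $\bar Y_{iJ}$ be the averages of its measurements in $I$ and $J$. Let $\nu_{iq}$ be the empirical distribution of its pairs $(T_{ij},T_{ik})\in q$. Define
$$Z_q=\frac1{N_q}\sum_{i\text{ active}}[\bar Y_{iI}\bar Y_{iJ}]_{\tau_h},\qquad \nu_q=\frac1{N_q}\sum_{i\text{ active}}\nu_{iq},$$
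and write $\nu_qg=\int g\,d\nu_q$. Averaging within curves and discarding inactive ones is also done in [8].

**Local fit.** On each cell $Q$, let
$$\widehat G_h|_Q\in\operatorname*{argmin}_{g\in\mathcal S_{D,n}}\ \max_{q\subset Q}\,|Z_q-\nu_qg|. \tag{3.2}$$
For each of the finitely many exponent patterns this is a linear program, so the minimum is attained. Ties, and points shared by several cells, are resolved by a fixed measurable rule. If some $N_q$ vanishes, set $\widehat G_h=0$.

**Bandwidth.** Let $\widehat h$ minimise over $\mathcal H$ the criterion
$$\Delta(h)=\max_{h'\in\mathcal H,\ h'\le h}\Big(\|\widehat G_h-\widehat G_{h'}\|_\triangle-2A\delta_{h'}\Big)_++2A\delta_h .$$
The estimator is $\widehat G=[\widehat G_{\widehat h}]_M$, extended to the square by reflection as in [13].

To estimate the mean, run the same procedure with $\bar Y_{iI}$ in place of $\bar Y_{iI}\bar Y_{iJ}$, and let $\widehat\mu(s)$ be the value of the result at $(s,0)$. Finally, put $\widehat C=\widehat G-\widehat\mu\otimes\widehat\mu$.

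### 3.3 Asymptotic Theory

Fix $M\ge1$, $L>0$ and $\alpha>4$. We work under the following conditions.

- **C(0)** The $T_{ij}$ have a density $f$ with $1/M\le f\le M$ on $[0,1]$.
- **C(1)** $\mathbb E|U_{11}|^\alpha\le M$ and $\sup_t\mathbb E|X(t)|^\alpha\le M$.
- **C(2)** For some $\beta\in[1/K,K]$, the function $G$ has the form (3.1) on $\triangle$, where:
  - each $\gamma_k$ takes values in $[1/K,K]$ and satisfies $\|\gamma_k\|_{(\beta)}\le L$;
  - $F(z,y)$ is $2K^2$ times continuously differentiable in $y\in\mathbb R^K$, and $\|\partial_y^\nu F(\cdot,y)\|_{(\beta)}\le L$ for all $y$ and $|\nu|\le2K^2$.

Condition C(1) is the moment condition of [13]. Their smoothness condition, applied to $G$, is the special case of C(2) in which $\beta=2$ and $F$ does not depend on $y$. Since the $\sigma_k$ are bounded, the bounds on $F$ need only be checked near their range, and $F$ can be cut off elsewhere.

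In C(0) we require an explicit lower bound on the density, where [13] states only that intervals have positive probability. Some quantitative bound is necessary. For bounded $r$, a density proportional to $e^{-1/t}$ leaves an interval of length of order $1/\log n$ without data.

Define
$$\psi_\beta=\left(\frac{\log n}{nr^2}\right)^{\frac{\beta}{2\beta+2}}+\left(\frac{\log n}{nr}\right)^{\frac{\beta}{2\beta+1}}+\frac1{\sqrt n}.$$
The symbol $\lesssim$ hides constants that depend only on $K,L,M,\alpha$ and the tuning constants.

**Theorem 1.** *Under C(0)–C(2) there are constants $c_1,n_0$, depending only on $K,L,M,\alpha$ and the tuning constants, such that for all $n\ge n_0$, $r\ge2$ and $1\le x\le2\log n$,*
$$\mathbb P\Big\{\|\widehat G-G\|_\triangle>c_1\big(\psi_\beta+\sqrt{x/n}\big)\Big\}\le e^{-x}. \tag{3.3}$$
*Consequently $\mathbb E\|\widehat G-G\|_\triangle\lesssim\psi_\beta$. For any sequence $r_n\ge2$, with probability one,*
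$$\|\widehat G-G\|_\triangle=O\big(\psi_\beta+\sqrt{\log n/n}\big). \tag{3.4}$$

The exponents $\gamma_k$ do not appear in the rate. The estimator uses none of $\beta,L,\alpha,f,F,\gamma_k,\ell_k,m_k$. For $\beta=2$, the rate (3.4) is that of (2.2) with the best possible bandwidth, now valid on the whole class (3.1).

**Corollary 1 (Covariance, and Rates Under Dense Observation).** *Suppose in addition that $(s,t)\mapsto\mu(s)$ satisfies C(2) with the same $\beta$. Then, for $n$ large enough,*
$$\mathbb E\|\widehat C-C\|_{[0,1]^2}\lesssim\psi_\beta,$$
*and (3.4) holds for $\widehat C-C$. In particular, the expected uniform error is $O(n^{-1/2})$ whenever $r\ge n^{1/(2\beta)}\log n$.*

None of the three terms of $\psi_\beta$ can be improved, even in the absence of singularities. In the next two theorems the design is uniform, and the errors are $N(0,\sigma^2)$ for a fixed $\sigma>0$ compatible with C(1). The infima range over all estimators.

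**Theorem 2.** *Let $\beta\in[1/K,K]$. Let $\mathcal P$ be the class of centred Gaussian processes satisfying C(1) and $\|G\|_{(\beta)}\le L$. There is $c>0$ such that, for all large $n$ and all $r\ge2$,*
$$\inf_{\widetilde G}\sup_{\mathcal P}\mathbb E\|\widetilde G-G\|_\triangle\ge c\,\psi_\beta .$$

Thus $\psi_\beta$ is the minimax rate both over the Hölder ball and over the much larger class C(0)–C(2). Moreover, the root-$n$ rate is attainable if and only if $r$ is at least of order $n^{1/(2\beta)}\log n$.

One might hope to replace (3.1) by bounds on the growth of derivatives near the diagonal. This fails, even for stationary processes.

**Theorem 3.** *Let $0<\gamma<2$. Let $\mathcal U$ be the class of centred Gaussian processes satisfying C(1) with $G(s,t)=\rho(|s-t|)$, where $\rho$ is continuous on $[0,1]$, infinitely differentiable on $(0,1]$, and satisfies $|\rho^{(j)}(u)|\le Lu^{\gamma-j}$ for $1\le j\le K$. There is $c>0$ such that, for all $n\ge1$ and $r\ge2$,*
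$$\inf_{\widetilde G}\sup_{\mathcal U}\mathbb E\|\widetilde G-G\|_\triangle\ge c\,(nr^2)^{-\gamma/(2\gamma+1)}.$$

These are the derivative bounds obeyed by $\exp(-u^\gamma)$, whose Hurst exponent is $H=\gamma/2$. For bounded $r$, the lower bound is polynomially larger than $\psi_\beta$ whenever $\gamma<\beta/2$. Hence, for $H<1/2$, smoothness off the diagonal cannot by itself deliver the rate of [13]. We do not determine the exact minimax rate over $\mathcal U$.

## 4. Examples

In each example, C(2) holds for suitable $K$ and $L$.

**Example 1.** Consider multifractional Brownian motion whose Hurst function is $\beta$-Hölder with values in a compact subset of $(0,1)$. Then C(2) holds with $F$ linear in three powers.

Suppose, for instance, that $H(\cdot)$ is twice continuously differentiable with minimum $1/4$. The Hölder exponent of $G$ on $\triangle$ is then only $1/2$. The rate $\psi_{1/2}$ of the corresponding Hölder ball is $(\log n/n)^{1/6}$ for bounded $r$, and reaches $n^{-1/2}$ only when $r$ is of order $n\log n$. Theorem 1 gives $(\log n/n)^{1/3}$ for bounded $r$, and reaches $n^{-1/2}$ once $r\ge n^{1/4}\log n$.

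**Example 2.** Let $B$ be a fractional Brownian motion. The bridge $B(t)-tB(1)$ satisfies C(2) for every $\beta$. So does the geometric process $e^{B(t)}$, for which
$$G(s,t)=\exp\{s^{2H}+t^{2H}-\tfrac12(s-t)^{2H}\}.$$

**Example 3.** With $u=s-t$, the kernels $\exp(-u^\gamma)$ and $(1+u^\gamma)^{-\lambda}$ are smooth functions of $u^\gamma$. The Matérn kernel of order $\nu$ equals $g_1(u^2)+u^{2\nu}g_2(u^2)$ with $g_1,g_2$ entire, the second term carrying a factor $\log u$ when $\nu$ is an integer. Any of these kernels may be modulated by an unknown $\beta$-Hölder amplitude and added to an arbitrary covariance that is $\beta$-Hölder on $\triangle$.

## 5. Appendix

### 5.1 Proofs

Put $\kappa=1/(2K)$. Lemmas 1 and 2 establish the stability of signomials, Lemma 3 controls the bias, and Lemma 4 controls the stochastic error.

**Lemma 1.** *Let $0<\epsilon\le1$, and let*
$$\phi(x)=\sum_{k=1}^Dc_kx^{a_k}\prod_{i=1}^6e_i(x)^{d_{ki}},$$
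*where $a_k\in\{0\}\cup[1/K,D]$, $|d_{ki}|\le D$, and each $e_i$ is an affine map from $[0,1]$ into $[\epsilon,1]$. There is $c=c(K,D,\epsilon)$ such that, for every interval $J\subset[0,1]$ of length at least $\epsilon$,*
$$\|\phi\|_{[0,1]}+|\phi'(1)|\le c\|\phi\|_J .$$

*Proof.* Let $e=\prod_ie_i$. Call $w=x^a\prod_ie_i^{d_i}$ a *weight* if $a\ge1/K$, and put $\rho_w=xw'/w$. Then $e\rho_w$ is a polynomial of degree at most 6.

The function $\phi_0=x\phi'$ is a sum of $D$ terms $Pw$, with $w$ a weight and $P$ a polynomial of degree at most 6. Indeed, the $k$th term has the factor $x^{a_k}$ if $a_k>0$, and the factor $x$ if $a_k=0$.

Define $\mathcal D_wg=xw(g/w)'=xg'-\rho_wg$. For any weight $\tilde w$,
$$\mathcal D_w(Pw)=P'\cdot xw,\qquad \mathcal D_w(P\tilde w)=\{xeP'+e(\rho_{\tilde w}-\rho_w)P\}\cdot\frac{\tilde w}{e}.$$
Both $xw$ and $\tilde w/e$ are weights. Thus $\mathcal D_w$ lowers the degree of the selected polynomial, and raises the degrees of the others by at most 6.

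Eliminating the terms one after another, we obtain weights $w_1,\dots,w_N$ such that the functions $\phi_j=\mathcal D_{w_j}\phi_{j-1}$ satisfy $\phi_N=0$. We may take $N$ to depend only on $D$, and all exponents of the $w_j$ are bounded in terms of $D$.

The vector $(\phi,\phi_0,\dots,\phi_{N-1})$ therefore solves the linear system
$$x\phi'=\phi_0,\qquad x\phi_{j-1}'=\rho_{w_j}\phi_{j-1}+\phi_j\quad(1\le j\le N),\qquad\phi_N=0, \tag{5.1}$$
on $(0,1]$. Its coefficients depend continuously on parameters that range over a compact set.

We claim that the value of this vector at $x=1$ has norm at most $c\|\phi\|_J$. Otherwise there is a sequence of solutions of such systems, with unit data at $1$, for which $\|\phi\|_J\to0$. Along a subsequence the parameters, the data and the endpoints of $J$ converge. The solutions then converge locally uniformly on $(0,1]$ to a solution with unit data whose first component vanishes on an interval. By (5.1) all its components vanish there, contradicting uniqueness. This proves the claim.

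Finally,
$$\phi_{j-1}(x)=w_j(x)\left\{\frac{\phi_{j-1}(1)}{w_j(1)}-\int_x^1\frac{\phi_j(y)}{y\,w_j(y)}\,dy\right\}.$$
Each $w_j$ is uniformly comparable to a power $x^a$ with $a\ge2\kappa$, and
$$x^a\int_x^1y^{\kappa-a-1}dy\le x^\kappa/\kappa .$$
Backward induction from $\phi_N=0$ gives $|\phi_j(x)|\le cx^\kappa\|\phi\|_J$ for every $j$. Hence $|\phi'(x)|\le cx^{\kappa-1}\|\phi\|_J$, and integration completes the proof. ∎

**Lemma 2.** *There are $R_0$ and $c_0$, depending only on $K$ and $D$, with the following property. Let $R\ge R_0$ be a power of two, and let $Q$ be a cell of side $h\le1$. For each dyadic square $q\subset Q$ of side $h/R$, let $\nu_q$ be any probability measure on $q$. Then*
$$\|g\|_Q\le c_0\max_{q\subset Q}|\nu_qg|\qquad\text{for all }g\in\mathcal S_{2D}.$$

*Proof.* We use the barycentric coordinates $b_1=s-t$, $b_2=t$, $b_3=1-s$. Every $\ell\in\mathcal L$ is a combination of them with nonnegative integer coefficients.

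Call a segment $z(x)$, $0\le x\le1$, in $\triangle$ *$\epsilon$-regular* if its length is at most $h/\epsilon$ and each $b_i$ either vanishes at $z(0)$ or is at least $\epsilon h$ throughout. On such a segment, each $\ell\in\mathcal L$ is either a multiple of $x$ or at least $\epsilon h$ throughout. In the latter case the ratio of its maximum to its minimum is at most $1+2/\epsilon^2$. After normalising these factors, Lemma 1 applies to $g(z(x))$, with constants depending only on $K,D,\epsilon$.

Let $z_Q$ be the lower left corner of $Q$, and put
$$Q^\circ=z_Q+h\big([5/8,3/4]\times[1/4,3/8]\big)\subset Q .$$
All three barycentric coordinates are at least $h/4$ on $Q^\circ$.

*Step 1: control on $Q^\circ$.* Every point of $Q^\circ$ is the endpoint of a horizontal and of a vertical segment of length $h/16$ inside $Q^\circ$. Lemma 1 gives $\|\nabla g\|_{Q^\circ}\le ch^{-1}\|g\|_{Q^\circ}$. For $R\ge8$ the squares $q$ inside $Q^\circ$ tile it, so
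$$\|g\|_{Q^\circ}\le\max_q|\nu_qg|+cR^{-1}\|g\|_{Q^\circ}.$$
For $R$ large enough, this yields $\|g\|_{Q^\circ}\le2\max_q|\nu_qg|$.

*Step 2: extension to $Q$.* We prove the following by induction on $j\in\{0,1,2\}$. For every $\epsilon\in(0,1/12]$ and $\Lambda\ge1$ there is $c=c(K,D,\epsilon,\Lambda)$ such that $|g(z)|\le c\|g\|_{Q^\circ}$ whenever $z$ is interior to $\triangle$, lies within $\Lambda h$ of the centre of $Q^\circ$, and has at most $j$ barycentric coordinates below $\epsilon h$.

For $j=0$, the segment from the centre of $Q^\circ$ to $z$ is $\min(\epsilon,1/\Lambda)$-regular. At least a fraction $1/(16\Lambda)$ of it lies in $Q^\circ$, so Lemma 1 applies.

Now suppose that exactly $j\ge1$ coordinates of $z$ are below $\epsilon h$, and let $m>0$ be the largest of these. Define $z(x)$ by multiplying these $j$ coordinates by $x\epsilon h/m$, and adjusting the largest coordinate of $z$ so that the sum remains one. That coordinate stays at least $1/3-2\epsilon h\ge1/6$.

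The resulting segment is $\epsilon$-regular, has length at most $h$, and passes through $z$. For $x\ge1/2$, the point $z(x)$ is interior to $\triangle$ and has at most $j-1$ coordinates below $\epsilon h/2$. The induction hypothesis, with $\epsilon/2$ and $\Lambda+1$, bounds $g(z(x))$ for $x\in[1/2,1]$. Lemma 1 then bounds $g(z)$.

Some coordinate is always at least $1/3$. Hence the case $j=2$, $\Lambda=2$ covers the interior of $Q$, and continuity gives $\|g\|_Q\le c\|g\|_{Q^\circ}$. ∎

**Lemma 3.** *Under C(2), $|G(z)-G(z')|\lesssim|z-z'|^\kappa$ on $\triangle$. Moreover, if $D$ is large enough in terms of $K$ alone, then for every cell $Q$ of side $h$ there is $g_Q\in\mathcal S_{D,n}$ with*
$$\|G-g_Q\|_Q\lesssim h^\beta+n^{-1}.$$

*Proof.* For bounded $j$ and bounded $\lambda\ge1/K$, the function $x^\lambda\log^jx=\partial_\lambda^jx^\lambda$ is uniformly bounded on $[0,2]$, and its $x$-derivative is $O(x^{\kappa-1})$. Each $\gamma_k$ is Hölder of order $1/K$. It follows that each $\sigma_k$, and hence $G$, is $\kappa$-Hölder.

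Call a function on $Q$ *approximable* if it is bounded by a constant and lies within $O(h^\beta+n^{-1})$ of an element of $\mathcal S_{D',n}$, where $D'$ depends only on $K$. Sums and products of a number of approximable functions bounded in terms of $K$ are approximable. There are two basic examples.

1. Any function with $\|\cdot\|_{(\beta)}\le L$ is approximable. This follows from Taylor's theorem, since $s,t\in\mathcal L$.
2. So is $\ell^{\lambda_0}\log^j\ell$, for $\lambda_0\in[1/K,K]$ and $j\le K+K^2$. Take the $j$th forward difference quotient of $\lambda\mapsto\ell^\lambda$ with step $1/n$, starting at $\lceil n\lambda_0\rceil/n$. At each point it equals $\ell^\lambda\log^j\ell$ for some $\lambda$ within $(j+1)/n$ of $\lambda_0$, so the error is $O(1/n)$.

Fix $z_0\in Q$ and put $\lambda_0=\gamma_k(z_0)$. On $Q$ we have $|\gamma_k-\lambda_0|\lesssim h^{1/K}$. Expanding in the exponent gives
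$$\sigma_k=\sum_{i<K^2}\frac{(\gamma_k-\lambda_0)^i}{i!}\,\ell_k^{\lambda_0}\log^{m_k+i}\ell_k+O(h^K).$$
As $\beta\le K$, each $\sigma_k$ is approximable.

Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_K)$. Since $|\boldsymbol\sigma(z)-\boldsymbol\sigma(z_0)|\lesssim h^\kappa$ on $Q$, expanding $F$ in $y$ gives
$$G(z)=\sum_{|\nu|<2K^2}\frac{\partial_y^\nu F(z,\boldsymbol\sigma(z_0))}{\nu!}\{\boldsymbol\sigma(z)-\boldsymbol\sigma(z_0)\}^\nu+O(h^K).$$
Every factor on the right is approximable, and therefore so is $G$. ∎

From now on, $D$ and $R$ are fixed as functions of $K$ so that Lemmas 2 and 3 hold. Let $\xi_h=\max_q|Z_q-\nu_qG|$, where $q\subset\triangle$ ranges over the dyadic squares of side $h/R$.

**Lemma 4.** *Assume C(0)–C(2). There are $A_0=A_0(K,M)$ and $c_2=c_2(K,L,M,\alpha)$ such that the following holds for all large $n$, all $r\ge2$ and all $1\le x\le2\log n$. With probability at least $1-e^{-x}$, every $N_q$ is positive and*
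$$\xi_h\le A_0\delta_h+c_2\sqrt{x/n}\qquad\text{for all }h\in\mathcal H.$$

*Proof.* In this proof, $c$ denotes positive constants depending only on $K$ and $M$. We use Bernstein's inequality [4] in the following form. For i.i.d. centred variables with $|V_i|\le b$ and $\mathbb EV_i^2\le v$,
$$\mathbb P\Big(\Big|\sum_{i\le n}V_i\Big|>\sqrt{2nvy}+by\Big)\le2e^{-y}. \tag{5.2}$$
For large $n$ there are at most $n^{2K+1}$ squares $q$, counting all $h\in\mathcal H$. In Steps 2 and 3 we take $y=(2K+4)\log n$, so that the bounds there hold simultaneously outside an event of probability $2n^{-3}$.

*Step 1: reduction to a centred sum.* Consider the event that one of the first $\lfloor r/2\rfloor$ times falls in $I$ and one of the others falls in $J$. Together with a union bound over pairs, this shows that the probability of being active on $q$ lies between two constant multiples of $n_h/n$. Since $n_h\ge\log^2n$, Chernoff's bound gives $N_q\ge cn_h$ for all $q$ and $h$, outside an event of probability $n^{-3}$.

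Let $\mathcal T$ denote the design. For an active curve, disjointness of $I$ and $J$ and Jensen's inequality give
$$\mathbb E(\bar Y_{iI}\bar Y_{iJ}\mid\mathcal T)=\nu_{iq}G,\qquad \mathbb E(|\bar Y_{iI}\bar Y_{iJ}|^{a/2}\mid\mathcal T)\le2^aM,\quad a\in\{4,\alpha\}.$$
Put $V_{iq}=[\bar Y_{iI}\bar Y_{iJ}]_{\tau_h}$ for active curves and $V_{iq}=0$ otherwise. Let $V_{iq}^\circ=V_{iq}-\mathbb E(V_{iq}\mid\mathcal T)$. These variables are i.i.d. in $i$, and
$$|Z_q-\nu_qG|\le\frac{c}{n_h}\Big|\sum_iV^\circ_{iq}\Big|+2^aM\tau_h^{1-a/2}. \tag{5.3}$$

*Step 2: the case $rh\le1$.* Here $\mathbb E(V_{iq}^\circ)^2\le cn_h/n$ and $|V_{iq}^\circ|\le2\tau_h$. By (5.2), the sum in (5.3) is at most $c\sqrt{n_h\log n}$. Taking $a=4$, we get
$$\xi_h\le c\sqrt{\log n/n_h}\le c\delta_h .$$

*Step 3: the case $rh>1$.* Now $n_h=n$, and $\tau=\tau_h$ does not depend on $h$. With $a=\alpha>4$, the last term of (5.3) is $\lesssim n^{-1/2}$. Define
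$$X_i(I)=\frac{\int_IX_if}{\int_If},\qquad W_{iq}=[X_i(I)X_i(J)]_\tau,\qquad W_{iq}^\circ=W_{iq}-\mathbb EW_{iq}.$$
Let $r_I$ and $r_J$ count the times of curve $i$ in $I$ and $J$. Given $X_i$ and these counts, the measurements in $I$ are i.i.d. with mean $X_i(I)$. Hence, for $r_I\ge1$,
$$\mathbb E\big[\{\bar Y_{iI}-X_i(I)\}^4\mid r_I,r_J\big]\le c/r_I^2 .$$
Truncation is 1-Lipschitz, so the Cauchy–Schwarz inequality gives
$$\mathbb E\{(V_{iq}-W_{iq})^2\mid r_I,r_J\}\le c\left(\frac1{1+r_I}+\frac1{1+r_J}\right).$$
This also holds when a count is zero, because $\mathbb EW_{iq}^2\le M$. The count $r_I$ is binomial, so
$$\mathbb E(1+r_I)^{-1}\le\Big\{(r+1)\int_If\Big\}^{-1}\le \frac{c}{rh},$$
and likewise for $r_J$.

As $W_{iq}$ is independent of $\mathcal T$, the variable $V_{iq}^\circ-W_{iq}^\circ$ is $V_{iq}-W_{iq}$ centred conditionally on $\mathcal T$. Its variance is thus at most $c/(rh)$, and (5.2) yields
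$$\Big|\sum_i(V_{iq}^\circ-W_{iq}^\circ)\Big|\le c\sqrt{\frac{n\log n}{rh}}+c\tau\log n\le cn\delta_h+c\sqrt n. \tag{5.4}$$

*Step 4: chaining.* By Lemma 3, $\mathbb E\{X(s)-X(t)\}^2\lesssim|s-t|^\kappa$. Interpolating between $L^2$ and $L^\alpha$ gives
$$\|X(s)-X(t)\|_{L^4}\lesssim|s-t|^\theta$$
for some $\theta=\theta(K,\alpha)>0$.

Define $W_{iq}$ as above for every dyadic square in $[0,1]^2$. If $q$ has side $2^{-k}$ and parent $q'$, Minkowski's inequality gives $\|W_{iq}-W_{iq'}\|_{L^2}\lesssim2^{-\theta k}$. Apply (5.2) with $y=x+3k+2$ to each of the $4^k$ centred increments at level $k$, and to the root square at level $0$. The total failure probability is at most
$$\sum_{k\ge0}2\cdot4^ke^{-x-3k-2}\le e^{-x}/2 .$$
Our squares lie at levels $k\lesssim\log n$. Summing along their ancestors gives, simultaneously for all of them,
$$\Big|\sum_iW_{iq}^\circ\Big|\lesssim\sum_k2^{-\theta k}\sqrt{n(x+k)}+\tau\log^2n\lesssim\sqrt{nx}.$$
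Combined with (5.3) and (5.4), this is the required bound for $rh>1$. The overall failure probability is at most $3n^{-3}+e^{-x}/2\le e^{-x}$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 4. On a cell $Q$, the criterion in (3.2) is at most $\xi_h+\|G-g_Q\|_Q$ at $g_Q$, and hence also at $\widehat G_h$. Therefore
$$\max_{q\subset Q}|\nu_q(\widehat G_h-g_Q)|\le2\xi_h+2\|G-g_Q\|_Q .$$
On $Q$, the difference $\widehat G_h-g_Q$ belongs to $\mathcal S_{2D}$. If $A\ge2c_0A_0$, Lemmas 2–4 give
$$\|\widehat G_h-G\|_\triangle\le A\delta_h+\omega_h,\qquad \omega_h=c_3\big(h^\beta+\sqrt{x/n}\big), \tag{5.5}$$
for all $h\in\mathcal H$, where $c_3\lesssim1$.

Since $\omega_h$ increases and $\delta_h$ decreases with $h$, (5.5) implies $\Delta(h)\le2\omega_h+2A\delta_h$. By the definition of $\Delta$, any $h,h'\in\mathcal H$ satisfy
$$\|\widehat G_h-\widehat G_{h'}\|_\triangle\le\Delta(h)+\Delta(h').$$
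Also $|G|\le M$, so the final truncation cannot increase the error. Consequently, for every $h\in\mathcal H$,
$$\|\widehat G-G\|_\triangle\le2\Delta(h)+A\delta_h+\omega_h\le5(\omega_h+A\delta_h).$$

Choose the dyadic $h$ with $\psi_\beta^{1/\beta}\le h<2\psi_\beta^{1/\beta}$. Then
$$h^{2\beta+2}\ge\frac{\log n}{nr^2},\qquad h^{2\beta+1}\ge\frac{\log n}{nr},$$
so that $\delta_h\le\sqrt2\,h^\beta\lesssim\psi_\beta$.

It remains to check that $h\in\mathcal H$. We have $n^{-1/2}\le\psi_\beta\le3(\log n/n)^{1/(2K+2)}$. For large $n$ this gives $n^{-K}\le h\le1$ and
$$n_h\ge\min(n,h^{-2\beta}\log n)\ge\log^2n .$$
This proves (3.3).

Integrating (3.3), and using $\|\widehat G-G\|_\triangle\le2M$ on the remaining event of probability $n^{-2}$, gives the bound in expectation. Taking $x=2\log n$ and applying the Borel–Cantelli lemma gives (3.4). ∎

**Proof of Corollary 1.** Replace $\bar Y_{iJ}$ and $X_i(J)$ by $1$ in the proof of Lemma 4. All the moment and increment bounds remain valid, and the target becomes $(s,t)\mapsto\mu(s)$. The conclusions of Theorem 1 thus hold for $\widehat\mu$. Now use
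$$\|\widehat C-C\|_{[0,1]^2}\le\|\widehat G-G\|_\triangle+2M\|\widehat\mu-\mu\|_{[0,1]}.$$
If $r\ge n^{1/(2\beta)}\log n$, each term of $\psi_\beta$ is at most $n^{-1/2}$. ∎

**Proof of Theorem 2.** We use the standard testing reductions [14, Theorems 2.2 and 2.5]. Suppose the targets under $P_0,\dots,P_m$ are pairwise at distance at least $\epsilon$. Then the minimax risk is at least an absolute constant times $\epsilon$ in either of two cases:

- $m=1$ and $\mathrm{KL}(P_1,P_0)\le1$;
- $m\ge2$ and $\max_k\mathrm{KL}(P_k,P_0)\le(\log m)/10$.

For covariance matrices $\Sigma_0,\Sigma_1\succeq\sigma^2I$, the symmetrised divergence of the centred Gaussian laws is
$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\frac{\|\Sigma_1-\Sigma_0\|_F^2}{2\sigma^4}.$$
Conditioning on the design, two kernels $G_0,G_1$ that agree on the diagonal therefore satisfy
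$$\mathrm{KL}(P_1,P_0)\le\frac{nr^2}{2\sigma^4}\iint_{[0,1]^2}(G_1-G_0)^2. \tag{5.6}$$

Let $\varphi\ge0$ be a smooth function supported in $(0,1)$ with maximum $1$. Given $h$, put $m=\lfloor1/h\rfloor-1$ and $\varphi_k(t)=\varphi(t/h-k)$ for $0\le k\le m$. Below, $a>0$ is a sufficiently small constant and $\zeta\sim N(0,1)$. Both choices of $h$ satisfy $\log m\ge c\log n$ for large $n$, uniformly in $r$.

*First term.* Take $h=\{\log n/(nr^2)\}^{1/(2\beta+2)}$ and
$$G_0=ah^\beta\sum_{j=0}^m\varphi_j\otimes\varphi_j,\qquad G_k=G_0+ah^\beta(\varphi_0\otimes\varphi_k+\varphi_k\otimes\varphi_0),\quad1\le k\le m.$$
Each kernel is a sum of positive semidefinite rank-one kernels. The bumps have disjoint supports, so the Hölder norms are $O(a)$ and the processes belong to $\mathcal P$. The kernels agree on the diagonal and are pairwise at distance $ah^\beta$. By (5.6),
$$\mathrm{KL}(P_k,P_0)\le a^2\sigma^{-4}nr^2h^{2\beta+2}=a^2\sigma^{-4}\log n .$$

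*Second term.* Take $h=\{\log n/(nr)\}^{1/(2\beta+1)}$. Let $X=a\zeta$ under $P_0$, and $X=a\zeta(1+h^\beta\varphi_k)$ under $P_k$. These processes belong to $\mathcal P$, and their kernels are pairwise at distance at least $2a^2h^\beta$. Revealing the $\zeta_i$ can only increase the divergence, and it turns the problem into a Gaussian shift. Hence
$$\mathrm{KL}(P_k,P_0)\le\frac{a^2nrh^{2\beta+1}}{2\sigma^2}=\frac{a^2\log n}{2\sigma^2}.$$

*Third term.* Compare $X=a\zeta$ with $X=a(1+n^{-1/2})^{1/2}\zeta$. The kernels differ by $a^2n^{-1/2}$. The divergence is at most $1/2$, even if the curves are observed exactly.

For small $a$ the testing bounds apply in all three cases. The largest of the three lower bounds is at least a constant multiple of $\psi_\beta$. ∎

**Proof of Theorem 3.** Put $h=(nr^2)^{-1/(2\gamma+1)}$, and consider the positive definite functions
$$\rho_i(u)=ah^\gamma\exp(-iu^2/h^2),\qquad i=1,2.$$
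With $y=u/h$,
$$u^{j-\gamma}|\rho_i^{(j)}(u)|=a\,y^{j-\gamma}\Big|\frac{d^j}{dy^j}e^{-iy^2}\Big|.$$
This is $O(a)$ uniformly in $y>0$, for $1\le j\le K$. When $j=1$, we use that the derivative is $O(y)$ at the origin and that $\gamma<2$. Both processes therefore belong to $\mathcal U$ for small $a$.

Their kernels agree on the diagonal, and differ by $a(e^{-1}-e^{-2})h^\gamma$ at lag $h$. By (5.6), the divergence is $O(a^2nr^2h^{2\gamma+1})=O(a^2)$. The two-point bound completes the proof. ∎

### 5.2 Choice of Tuning Constants

The constants are fixed in the following order. Lemma 3 determines $D$ from $K$. Lemma 2 then determines $R$ and $c_0$. Finally, Lemma 4 determines $A_0$ from $K$ and $M$, and any $A\ge2c_0A_0$ is admissible. Larger fixed choices, made in the same order, affect only the constants in the results.

The estimator thus needs the a priori bounds $K$ and $M$. The constants $R$ and $c_0$ come from a compactness argument and are not explicit. The search over exponents in (3.2) is polynomial in $n$, but of high degree. Our results therefore settle which rates are attainable, and we make no claim about finite-sample performance.
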